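# FINDING GOOD SEARCH STRATEGIES WITHOUT LEARNING THE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A satisficing search performs independent probabilistic experiments until their outcomes settle a question. When $n$ of the success probabilities are unknown, the existing general methods find a good strategy by first learning their joint distribution. This takes on the order of $n(C/\epsilon)^2$ trials of each experiment, where $C$ is the maximum cost and $\epsilon$ the tolerance. We show that a cost target can be met with far fewer trials. Suppose that a planner achieves expected cost at most $B$ whenever it is told the probabilities, and that this holds throughout a convex set containing the true ones. Then

$$\Theta\Big(\frac{C\sqrt n}{\epsilon}+\frac{C^2}{\epsilon^2}\ln\frac1\delta\Big)$$

trials are sufficient, and in general necessary, to find with confidence $1-\delta$ a strategy whose true cost is at most $B+\epsilon$. The algorithm uses the planner as a black box. We also determine the optimal rate for experiments with $k$ outcomes, where the number of trials grows only logarithmically in $k$.

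Two further results concern nearly optimal strategies. Up to an error of the same small order, their sample complexity is determined by the optimal cost function alone. If that function is monotone, they can be learned on-line with regret $\tilde O(C\sqrt{nT})$ over $T$ searches, improving the previous bound $\tilde O(C\sqrt{nkT})$.

## INTRODUCTION

An engineer must schedule the tests on a production line so that the average cost of accepting or rejecting a unit stays within a budget $B$. She has a scheduling program that takes the pass rates of the tests as input. She also knows that the budget is realistic: for any pass rates within the suppliers' tolerances, the program finds a schedule that meets it. However, different rates call for different schedules, and she does not know the rates. How many units must she examine before she can meet the budget?

Her task is a *satisficing search problem*, of the kind studied for known probabilities by Garey [7] and by Simon and Kadane [18]. Orponen and Greiner [15, 8] considered a general model with $n$ unknown probabilities. They proved that planning with the relative frequencies from $2(nC/\epsilon)^2\ln(2n/\delta)$ trials of each experiment gives a strategy within $\epsilon$ of optimal. Guo, Huang, Tang and Zhang [9] showed that $O(nk(C/\epsilon)^2\ln(1/\delta))$ trials suffice for any optimization problem over $n$ independent variables with $k$ values each, and that $\Omega(nk(C/\epsilon)^2)$ can be necessary.

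Both upper bounds make the estimated distribution so accurate that it predicts the cost of *every* strategy. Yet the observation behind [15] concerns only the *optimal* cost, which can be stable even when the optimal strategy is not. This suggests a question. If all we know is that the optimal cost is well behaved, and individual strategies may be arbitrarily sensitive, must we still learn the distribution?

We show that we need not. With $N$ trials of each experiment, the amount by which the engineer must overrun her budget is, in the worst case and up to constant factors,

$$C\cdot\min\Bigg\{1,\ \sqrt{\frac{n\ln(1+k/N)+\ln(1/\delta)}{N}}\Bigg\}$$

(Theorems 1 and 2). For two outcomes and fixed confidence she needs about $C\sqrt n/\epsilon$ trials, the square root of the number needed to optimize. For large $k$ the saving is exponential. For example, an experiment may be a block of $b$ arbitrarily dependent tests, and the number of trials then grows as $nb$ in place of $n2^b$.

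The algorithm repeatedly asks the planner for a strategy and then revises its estimates so as to make that strategy look worse. Some such feedback is necessary: estimating first and planning afterwards takes $\Omega(n(C/\epsilon)^2)$ trials even for this goal (Proposition 1).

We then return to the goal of [15], a cost close to optimal. Theorem 3 characterizes its sample complexity, for each structure, in terms of the optimal cost function. Theorem 4 treats the *monotone* problems of Agarwal, Ghuge and Nagarajan [1], in which better outcome distributions never increase the optimal cost. The best regret bound known for this class is $\tilde O(C\sqrt{nkT})$ [21, 11]. The factor $\sqrt k$ has been removed only under further assumptions on individual strategies or their continuation values [21, 12, 11], and the same is true of the factor $k$ in [9]. For a known set of outcomes, we replace these factors by logarithms with no further assumption.

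Several ingredients have precedents.

- For a convex family of *joint* distributions, the minimax theorem meets the budget with a mixed strategy and no data, as in Sandroni's work on forecast testing [17]. Product distributions do not form a convex family.
- Reweighting a model by a test that it fails is a standard device [19], and has been applied symbol by symbol to sequence models [2].
- We compare two distributions one coordinate at a time, as in [15] and in simulation lemmas [13].
- The $\sqrt n$ threshold also occurs in sample amplification [3], where the task is to produce more data.

To our knowledge, the problem solved in Theorems 1 and 2 has not been studied before.

## BASIC NOTIONS: STRUCTURES, COST TABLES AND DIVERGENCES

We use the model of [15], allowing $k\ge2$ outcomes. A *search structure* has $n$ *undetermined* experiments $e_1,\dots,e_n$ with outcomes in $[k]=\{1,\dots,k\}$, and possibly other experiments with known distributions. All outcomes are independent. A result function says which sets of observations end the search. A cost function assigns to each sequence of distinct experiments a number in $[0,C]$, which does not decrease when the sequence is extended. A *strategy* is a decision tree that repeats no experiment on any path and whose leaves end the search. The class of permitted strategies may be restricted.

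A *probability vector* $q=\langle q_1,\dots,q_n\rangle$ lists $n$ distributions on $[k]$, and we also write $q$ for their product. The true vector is $p$. A *sample* is a draw from $p$, that is, one trial of each undetermined experiment. For $x\in[k]^n$, let $c(s;x)$ be the cost of strategy $s$ on outcomes $x$, averaged over the known experiments. Put

$$c(s;q)=\mathrm E_{x\sim q}\,c(s;x),\qquad c^*(q)=\min_s c(s;q),$$

and let $s^*(q)$ be a minimizer. We identify an outcome with the distribution concentrated on it. A *planner* is any map from probability vectors to strategies.

Every finite *cost table* $\ell(z,x)\in[0,1]$, with rows $z$ and columns $x\in[k]^n$, can be realized by a structure with $C=1$. Add an experiment $\mathrm{start}_z$ for each row and $\mathrm{end}_x$ for each column, each with one certain outcome. The search ends once some $\mathrm{start}_z$, all the $e_i$, and $\mathrm{end}_x$ for the observed $x$ have been performed. A sequence that begins with $\mathrm{start}_z$ costs the maximum of $\ell(z,x)$ over the $\mathrm{end}_x$ it contains, or $0$ if there are none. Any other nonempty sequence costs $1$. Every strategy then costs at least $\ell(z,\cdot)$ for some row $z$, and every row is attained by a strategy. In lower bounds we may therefore treat rows as strategies.

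Let $\mathrm{KL}$ denote relative entropy, and let $D(p\|q)=\sum_i\mathrm{KL}(p_i\|q_i)$. Let $P$ be a closed convex set of probability vectors, convex combinations being taken coordinate by coordinate. The *projection* $\Pi_P(r)$ is the $q\in P$ that minimizes $D(q\|r)$. For $k=2$ and a box $P$, it clips each probability to its interval. We use Csiszár's inequality [6]: if $w\in P$ and $D(w\|r)<\infty$, then the projection exists and

$$D(w\,\|\,\Pi_P(r))\le D(w\|r).\tag{1}$$

Standard facts about total variation and Hellinger distances, including the inequalities of Pinsker and of Bretagnolle and Huber, can be found in [20, Ch. 2]. Finally, put

$$\Lambda_M=n\ln\Big(1+\frac{k-1}{M+1}\Big).$$

## THE COMPLEXITY OF MEETING A TARGET

**Theorem 1** *Let $P$ be a closed convex set of probability vectors, and let $\mathcal A$ be a planner with $c(\mathcal A(q);q)\le B$ for all $q\in P$. For all $M\ge1$ and $0<\delta<1$, the algorithm below uses $3M$ samples and $M$ calls to $\mathcal A$. For every $p\in P$, its output $s$ satisfies*

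$$\Pr\Bigg[c(s;p)\le B+6C\sqrt{\frac{\Lambda_M+\ln(3/\delta)}{M}}\Bigg]\ge1-\delta .$$

*In particular, for $k=2$ the excess over $B$ is at most $\epsilon$ if $M\ge 6C\sqrt n/\epsilon+36(C/\epsilon)^2\ln(3/\delta)$.*

(The planner need not be optimal, and the algorithm need not know $B$. The output is one of the strategies that the planner returned.)

**Proof.** Scale the costs so that $C=1$, and let $\eta=\sqrt{(\Lambda_M+\ln(3/\delta))/M}$. We may assume $\eta\le1/4$, since otherwise the claim is trivial. Define

$$\psi(v)=\eta v-2\eta^2v^2 .$$

On $[0,1]$ we have $0\le\psi'\le\eta$ and

$$\psi(v)-\psi(v')\ge\eta(v-v')-2\eta^2.\tag{2}$$

Given a distribution $r$ on $[k]$ and a function $f:[k]\to[0,1]$ with mean $V=\sum_a r(a)f(a)$, the *tilt of $r$ by $f$* is the distribution

$$r'(a)=r(a)\big(1+\psi'(V)(f(a)-V)\big).$$

The algorithm has three stages, each using $M$ fresh samples.

1. *Estimate.* Let $K_i(a)$ count the trials of $e_i$ with outcome $a$. Set $r^0_i(a)=(K_i(a)+1)/(M+k)$.

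2. *Plan and revise.* For $t=1,\dots,M$, let $q^t=\Pi_P(r^{t-1})$ and $s_t=\mathcal A(q^t)$, and draw a sample $X^t$. For each $i$, let $r^t_i$ be the tilt of $q^t_i$ by
$$f_i(a)=c\big(s_t;\langle X^t_1,\dots,X^t_{i-1},\,a,\,q^t_{i+1},\dots,q^t_n\rangle\big).$$

3. *Select.* Let $\hat c_t$ be the average cost of $s_t$ on the last $M$ samples. Output $s_t$ with probability proportional to $\exp(-\sqrt2\,M\eta\,\hat c_t)$.

For $k=2$, stage 2 moves each probability along a partial derivative of the cost. The derivative is evaluated at a point made partly of data and partly of the current estimate.

Write $\bar c=\frac1M\sum_t c(s_t;p)$. The analysis consists of four lemmas.

**Lemma 1** $\mathrm E\exp D(p\|r^0)\le\exp\Lambda_M$.

**Lemma 2** *Let $0<\eta\le1/4$, let $r'$ be the tilt of $r$ by $f$, and let $d(a)=\psi(f(a))-\psi(V)$. For every distribution $w$ with $\mathrm{KL}(w\|r)<\infty$,*

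$$\mathrm{KL}(w\|r)-\mathrm{KL}(w\|r')\ge\sum_a w(a)\big(d(a)+d(a)^2\big).$$

**Lemma 3** *With probability at least $1-2\delta/3$, $\ \bar c\le B+4\eta$.*

**Lemma 4** *With probability at least $1-\delta/3$, $\ c(s;p)\le\bar c+\sqrt2\,\eta$.*

The main claim follows from Lemmas 3 and 4. For the last sentence of the theorem, note that $\Lambda_M\le n/M$ when $k=2$, and that $M\ge u+v$ implies $M^2\ge u^2+vM$ for $u,v\ge0$.

**Proof of Lemma 1.** A binomial variable $K$ with parameters $M$ and $y>0$ has $\mathrm E[1/(K+1)]\le1/((M+1)y)$. By Jensen's inequality,

$$\mathrm E\,e^{\mathrm{KL}(p_i\|r^0_i)}\le\mathrm E\sum_a\frac{p_i(a)^2}{r_i^0(a)}\le\frac{M+k}{M+1}.$$

Multiply these bounds over the independent coordinates.

**Proof of Lemma 2.** Let $\Delta=f(a)-V$ and $y=\psi'(V)\Delta$. Then $d(a)=y-2\eta^2\Delta^2$, and both $|y|$ and $|d(a)|$ are at most $\eta|\Delta|\le1/4$. Hence

$$\ln(1+y)\ge y-y^2\ge d(a)+\eta^2\Delta^2\ge d(a)+d(a)^2 .$$

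The difference of divergences is the mean of $\ln(1+y)$ under $w$.

**Proof of Lemma 3.** Fix a round $t$. Let $V_i$ be the mean of $f_i$ under $q^t_i$, and let $d_i(a)=\psi(f_i(a))-\psi(V_i)$. Since $c(s_t;q)$ is linear in each $q_i$,

$$V_1=c(s_t;q^t),\qquad f_i(X^t_i)=V_{i+1}\ \ (i<n),\qquad f_n(X^t_n)=c(s_t;X^t).$$

The increments therefore telescope:

$$Y_t:=\sum_i d_i(X^t_i)=\psi\big(c(s_t;X^t)\big)-\psi\big(c(s_t;q^t)\big).$$

Condition on the earlier samples and on $X^t_1,\dots,X^t_{i-1}$. This fixes $f_i$ and $r^t_i$, while $X_i^t$ still has distribution $p_i$. The bound $e^d\le1+d+d^2$ for $|d|\le1$, together with Lemma 2, shows that

$$\exp\big\{d_i(X_i^t)+\mathrm{KL}(p_i\|r^t_i)-\mathrm{KL}(p_i\|q^t_i)\big\}$$

has conditional expectation at most $1$. Multiplying over $i$ and using (1), we get

$$\mathrm E\big[e^{Y_t+D(p\|r^t)}\,\big|\,\text{earlier samples}\big]\le e^{D(p\|q^t)}\le e^{D(p\|r^{t-1})}.$$

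By induction all these divergences are finite, so the projections exist. Iterating, and using $D\ge0$ and Lemma 1, gives $\mathrm E\exp\sum_tY_t\le\exp\Lambda_M$.

By Markov's inequality, $\sum_tY_t\le\Lambda_M+\ln(3/\delta)=M\eta^2$ with probability at least $1-\delta/3$. On this event, (2) and $c(s_t;q^t)\le B$ give

$$\frac1M\sum_t c(s_t;X^t)\le B+3\eta .$$

Each term lies in $[0,1]$ and has conditional mean $c(s_t;p)$. By the Azuma–Hoeffding inequality, $\bar c$ exceeds this average by more than $\eta$ with probability at most $e^{-2M\eta^2}\le\delta/3$.

**Proof of Lemma 4.** This is a Gibbs selection argument (cf. [5]). Condition on $s_1,\dots,s_M$, and put $\beta=\sqrt2M\eta$. By Jensen's inequality, $s_t$ is selected with probability at most $M^{-1}e^{-\beta\xi_t}$, where $\xi_t=\hat c_t-\frac1M\sum_u\hat c_u$.

The variable $\xi_t$ is an average of $M$ independent variables in $[-1,1]$ with mean $c(s_t;p)-\bar c$. If this mean exceeds $\sqrt2\eta$, Hoeffding's lemma gives

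$$\mathrm E\,e^{-\beta\xi_t}\le\exp\Big(-\sqrt2\,\beta\eta+\frac{\beta^2}{2M}\Big)=e^{-M\eta^2}\le\delta/3 .$$

Summing over such $t$ proves the lemma, and with it the theorem. □

Besides the planner calls, the algorithm makes $M$ projections and $O(Mnk+M^2)$ cost evaluations. The values $f_i(a)$ need only be accurate to within $\eta/(4n)$. Such errors change each $Y_t$ by at most $\eta^2/2$ and the final bound by $\eta/2$, which the constant $6$ absorbs. Polynomially many simulated runs achieve this accuracy with high probability, and they use no trials.

The proof uses only that the costs are bounded, so it applies to any finite decision problem over independent variables. It also covers guarantees against a hindsight benchmark $b:[k]^n\to[0,C]$. If $c(\mathcal A(q);q)\le\mathrm E_q\,b$ on $P$, apply the theorem to the costs $c(s;x)-b(x)+C$.

## A MATCHING LOWER BOUND

Theorem 1 is optimal in all its parameters, even when $P$ contains every probability vector.

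**Theorem 2** *There is a constant $\kappa>0$ with the following property. For all $n,k\ge2$, $N\ge1$ and $0<\delta\le1/8$, there is a structure with $C=1$ such that every method using $N$ samples satisfies, for some $p$,*

$$\Pr\Bigg[c(s;p)>\max_qc^*(q)+\kappa\min\Bigg\{1,\sqrt{\frac{n\ln(1+k/N)+\ln(1/\delta)}N}\Bigg\}\Bigg]>\delta .$$

**Proof.** It suffices to treat the two terms under the root separately.

For the second term, take two rows that guess whether $x_1=1$, with cost $1$ for a wrong guess. Then $\max c^*=1/2$. Let $p_1(1)=1/2\pm\beta$ and $p_1(2)=1/2\mp\beta$, where $\beta=\min\{1/4,\frac19\sqrt{\ln(1/\delta)/N}\}$. The two distributions of the data have divergence at most $64N\beta^2/3<\ln(1/(4\delta))$. By the Bretagnolle–Huber inequality, under one of them the row of cost $1/2+\beta$ is chosen with probability greater than $\delta$.

For the first term, let $m=\lfloor n/2\rfloor$. Choose a power of two $G$ and an integer $L\ge1$ as follows.

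- If $k\le2N$, let $L=1$ and let $G$ be the largest power of two not exceeding $k/2$.
- If $k>2N$, let $L=\min\{N,\lfloor\log_2(k/N)\rfloor\}$ and let $G$ be the largest power of two not exceeding $N/L$.

In both cases

$$GL2^L\le k,\qquad GL\le N,\qquad GL^2=\Omega\big(\min\{N^2,\ N\ln(1+k/N)\}\big).\tag{3}$$

We work with arrays $z=(z_{jgab})$, where $j\in[m]$, $g\in[G]$ and $a,b\in[L]$. They have $\nu=mGL^2$ entries, and $\|\cdot\|$ is their Euclidean norm. Let $H$ be a symmetric $G\times G$ Hadamard matrix. Let $U=H/\sqrt G$ act on the index $g$, so that $U$ is an isometry and its own inverse. Let $\varphi$ clip every entry to $[-1/2,1/2]$, and write $z'=\varphi(Uz)$.

*The cost table.* The rows are the arrays $z$ with entries in a fine grid of $[-1,1]$, of spacing $\zeta$. Group $2m$ of the experiments into pairs. Read the two outcomes of pair $j$ as triples $(g,a,u)$ and $(g',b,u')$ in $[G]\times[L]\times\{\pm1\}^L$, identifying surplus outcomes with a fixed triple. Define

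$$Z_j=H_{gg'}\,(u_b-z_{jgab})\,(u'_a-z'_{jg'ab}),\qquad\text{so that } |Z_j|\le3 .$$

Let $A=12\sqrt m$. Let $\tau$ be the first $j$ with $|Z_1+\dots+Z_j|>A$, or $m$ if there is none. The cost is

$$\ell(z,x)=\frac12+\frac1{4A}\sum_{j\le\tau}Z_j\ \in[0,1].$$

Under any probability vector the $Z_j$ are independent, so

$$c(z;q)=\frac12+\frac1{4A}\sum_j\Pr[\tau\ge j]\;\mathrm EZ_j.\tag{4}$$

Given $q$, choose $z_{jgab}$ within $\zeta$ of $\mathrm E[u_b\mid g,a]$ wherever this is defined. The two experiments of a pair are independent, so $|\mathrm EZ_j|\le2\zeta$. Hence $\max_qc^*(q)\le1/2+m\zeta$.

*The hard vectors.* Let $\gamma^2=GL/(400N)\le1/400$. For $\theta\in\{\pm\gamma\}^\nu$, define $p^\theta$ as follows. In pair $j$ the indices $g,a,g',b$ are uniform. Given the indices, all signs are independent, with $\mathrm Eu_l=\theta_{jgal}$ and $\mathrm Eu'_l=\theta'_{jg'lb}$ for $l\in[L]$. Two lemmas show that a good row must estimate $\theta'$, and that this cannot be done.

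**Lemma 5** *For every row $z$,*

$$c(z;p^\theta)\ge\frac12+\frac3{16}\min\Big\{\frac12,\ \frac{\|\theta'-z'\|^2}{A\,G^{3/2}L^2}\Big\}.$$

**Lemma 6** *If $\theta$ is uniform and $z$ is chosen from $N$ samples of $p^\theta$, then $\|\theta'-z'\|^2\ge\nu\gamma^2/32$ with probability greater than $1/8$.*

On the event of Lemma 6, the cost exceeds $1/2$ by $\Omega(\min\{1,L\sqrt{mG}/N\})$. For some fixed $\theta$ this event has probability greater than $1/8$. The theorem follows from (3) when $\zeta$ is small enough.

**Proof of Lemma 5.** Put $\mu_j=\mathrm EZ_j$. Sum over $g$ first, and use $(v-w)(\varphi(v)-\varphi(w))\ge(\varphi(v)-\varphi(w))^2$. This gives

$$\mu_j=\frac{1}{G^{3/2}L^2}\sum_{g',a,b}(U\theta-Uz)_{jg'ab}\,(\theta'-z')_{jg'ab}\ \ge\ \frac1{G^{3/2}L^2}\sum_{g',a,b}(\theta'-z')_{jg'ab}^2 .$$

In particular $\mu_j\ge0$. By Kolmogorov's inequality, all partial sums of the $Z_j-\mu_j$ lie in $[-A/2,A/2]$ with probability at least $1-9m/(A/2)^2=3/4$. So $\Pr[\tau\ge j]\ge3/4$ whenever $\mu_1+\dots+\mu_{j-1}\le A/2$. The sum in (4) is therefore at least $\frac34\min\{A/2,\sum_j\mu_j\}$.

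**Proof of Lemma 6.** We use Assouad's method. Reversing one sign of $\theta$ moves each of $\theta$ and $\theta'$ by at most $2\gamma$ in norm. A sample contains a sign governed by a given entry of either array with probability $1/(GL)$. Two signs with means $v,w\in[-1/2,1/2]$ have divergence at most $\frac43(v-w)^2$. The two distributions of the data thus have divergence at most $32N\gamma^2/(3GL)=2/75$, and total variation distance below $1/4$.

It follows that each entry of the estimate $Uz'$ fails to have the sign of the corresponding entry of $\theta$ with probability at least $3/8$. So more than $\nu/8$ entries fail with probability at least $2/7$, and in that case

$$\|U\theta-z'\|=\|\theta-Uz'\|\ge\gamma\sqrt{\nu/8}.$$

Next, $|v-\varphi(v)|\le v^2/2$, and each entry of $U\theta$ has fourth moment at most $3\gamma^4$. Hence $\mathrm E\|U\theta-\theta'\|^2\le\frac34\nu\gamma^4$. By Markov's inequality, $\|U\theta-\theta'\|\le\gamma\sqrt{\nu/32}$ except with probability $24\gamma^2\le0.06$. Since $2/7-0.06>1/8$, the triangle inequality completes the proof of the lemma and of the theorem. □

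The next result explains why stage 2 of the algorithm consults the planner repeatedly.

**Proposition 1** *Let $\epsilon\le1/8$, and let $\hat q$ be an estimate computed from the samples without reference to the structure. Suppose that, for every structure with $C=1$ and every $p$, we have $c(s^*(\hat q);p)\le\max_qc^*(q)+\epsilon$ with probability at least $1-\delta$. Then $\hat q$ is within $8\epsilon$ of $p$ in total variation with probability at least $1-\delta$.*

(For $k=2$ and small constant $\delta$, such an estimate requires $\Omega(n/\epsilon^2)$ samples; see, e.g., [4].)

**Proof.** Fix $p$. Take one row of constant cost $1/2$, and for each $F\subseteq[k]^n$ a row of cost $\frac12+2\epsilon+\frac14(p(F)-1_F(x))$. Then $\max c^*\le1/2$. If $\hat q(F)-p(F)>8\epsilon$ for some $F$, the constant row is not optimal for $\hat q$. Every other row has true cost $1/2+2\epsilon$. □

## THE COMPLEXITY OF APPROACHING THE OPTIMUM

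Theorem 1 gives a nearly optimal strategy whenever $c^*$ varies little over a confidence set.

**Corollary 1** *Let $k=2$, and suppose that $c^*(q)\le c^*(p)+\epsilon$ whenever every probability in $q$ is within $\rho$ of its true value. Then a strategy of cost at most $c^*(p)+2\epsilon$ can be found with confidence $1-2\delta$ from*

$$O\Big(\frac{C\sqrt n}\epsilon+\frac{C^2}{\epsilon^2}\ln\frac1\delta+\frac1{\rho^2}\ln\frac n\delta\Big)\ \text{ samples.}$$

**Proof.** Let $P$ be the box of half-width $\rho/2$ around the relative frequencies in $\lceil2\rho^{-2}\ln(2n/\delta)\rceil$ samples. It contains $p$ with probability at least $1-\delta$. Apply Theorem 1 with $\mathcal A=s^*$. □

More generally, $c^*$ governs the sample complexity of every structure. Let $\mathrm{Reg}(N)$ be the infimum, over methods using $N$ samples, of $\sup_p\,[\mathrm E\,c(s;p)-c^*(p)]$. For a finitely supported prior $\pi$ on $p$, let $\bar p^{\,t}$ be the posterior mean of the vector $p$ after $t$ samples. Define

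$$J(N)=\sup_\pi\ \frac1N\sum_{t=N}^{2N-1}\mathrm E\big[c^*(\bar p^{\,t})-c^*(p)\big].$$

This quantity depends on the structure only through $c^*$.

**Theorem 3** *For every structure and every $N\ge1$,*

$$\mathrm{Reg}(2N)-\Delta_N\le J(N)\le\mathrm{Reg}(N)+\Delta_N,\qquad\text{where }\Delta_N=C\sqrt{\Lambda_N/(2N)}.$$

(Thus, for $k=2$, if one structure can be learned to expected error $\epsilon$ from $N\ge C\sqrt{2n}/\epsilon$ samples, then any structure with the same $c^*$ and $C$ can be learned to expected error $2\epsilon$ from $2N$ samples.)

**Proof.** Fix $\pi$. Let $S_t=(X^1,\dots,X^t)$ be the first $t$ samples, and let $Q_t$ be the distribution of $X^{t+1}$ given $S_t$. Its marginals are $\bar p^{\,t}$. The following lemma, in the style of [14, 16], says that it is close to their product.

**Lemma 7** $\ \sum_{t=N}^{2N-1}\mathrm E\,\mathrm{KL}(Q_t\|\bar p^{\,t})\le\Lambda_N$.

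The least expected regret under $\pi$ with $t$ samples is

$$b_t(\pi)=\mathrm E\min_s\mathrm E_{x\sim Q_t}c(s;x)-\mathrm E\,c^*(p).$$

Replacing $Q_t$ by $\bar p^{\,t}$ changes the minimum by at most $C$ times their total variation distance. By Lemma 7 and the inequalities of Pinsker and Jensen, the average of $b_t(\pi)$ over $N\le t<2N$ is within $\Delta_N$ of the average in the definition of $J(N)$. Since $b_t$ is nonincreasing in $t$, its average lies between $b_{2N}(\pi)$ and $b_N(\pi)$.

It remains to note that $\mathrm{Reg}(t)=\sup_\pi b_t(\pi)$. For a finite set of vectors $p$, this is von Neumann's minimax theorem. It extends to all $p$ because the randomized methods form a compact set, on which the regret at each $p$ is continuous.

**Proof of Lemma 7.** With $\mathsf H$ denoting entropy, let $g(t)=\sum_i\mathsf H(X_i^{t+1}\mid S_t)$. Then $\mathrm E\,\mathrm{KL}(Q_t\|\bar p^{\,t})=g(t)-\mathsf H(X^{t+1}\mid S_t)$. All trials are independent given $p$, so $X_i^{t+1}$ may be replaced by $X^{t+2}_i$ in the chain rule:

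$$\mathsf H(X^{t+1}\mid S_t)=\sum_i\mathsf H\big(X_i^{t+2}\mid S_t,X^{t+1}_1,\dots,X^{t+1}_{i-1}\big)\ge g(t+1).$$

The sum in the lemma is therefore at most

$$g(N)-g(2N)\le g(N)-\sum_i\mathsf H(X^1_i\mid p)=\mathrm E\,D(p\|\bar p^{\,N}).$$

The posterior mean minimizes the expected divergence among all estimates. By Lemma 1 and Jensen's inequality, this minimum is at most $\Lambda_N$. □

Unlike Theorem 1, Theorem 3 gives no efficient algorithm. Our last result does.

Call a structure *monotone* if $c^*(q)\le c^*(p)$ whenever each $q_i$ stochastically dominates $p_i$. Nothing is assumed about individual strategies. We now allow no separate trials: the learner conducts $T$ independent searches and sees only the outcomes of the experiments it performs.

**Theorem 4** *For every monotone structure and $T\ge2$, there is a learner that calls $s^*$ once per search and whose strategies satisfy, for every $p$,*

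$$\mathrm E\sum_{t=1}^T\big(c(s_t;p)-c^*(p)\big)=O\Big(C\sqrt{nT\ln(nkT)}\,\ln T\Big).$$

(Choosing one of the $s_t$ at random gives expected error $\epsilon$ from $\tilde O(nC^2/\epsilon^2)$ samples, where the hidden factor is polylogarithmic in $n$, $k$ and $C/\epsilon$.)

**Proof.** Let $C=1$. The *angles* of a distribution $r$ on $[k]$ are $\alpha_r(a)=\arcsin\sqrt{r(1)+\dots+r(a)}$, for $a<k$. A distribution with smaller angles dominates one with larger angles. Write $h^2(r,w)=\sum_a(\sqrt{r(a)}-\sqrt{w(a)})^2$. We need two lemmas. The second is a form of the shifting argument of Guo, Huang and Zhang [10].

**Lemma 8** *An angle of the empirical distribution of $m$ trials differs from the true angle by more than $\rho$ with probability at most $2e^{-m\rho^2}$.*

**Lemma 9** *If $\alpha_w=\max\{\alpha_r-\sigma,0\}$ with $0<\sigma\le1/2$, then $h^2(r,w)\le\sigma^2(6+8\ln(1/\sigma))$.*

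*The learner.* It maintains a vector $q$ and uses the strategy $s^*(q)$. Until $e_i$ has been observed, $q_i$ is concentrated on the outcome $k$.

*Epoch $j$* of $e_i$, for $j\ge0$, begins after the search in which $e_i$ is observed for the $2^j$-th time. Let $\hat\alpha$ be its empirical angles at that moment, and put

$$\rho_j^2=2^{-j}\ln(2nkT^2),\qquad P_{ij}=\big\{r:\ \alpha_r\le\max\{\hat\alpha-\rho_j,0\}\big\}.$$

The set $P_{ij}$ is a nonempty polytope. At the start of the epoch, $q_i$ is reset to the projection of the uniform distribution on $P_{ij}$.

In each search, give every node of the strategy a *value*. At a leaf it is the total cost. At an inner node it is the mean value of the children, under $q$ or under the known distribution. After the search, for each previously observed $e_i$ that was performed, tilt $q_i$ by the values $f(a)$ of the children of its node. Then project on the current $P_{ij}$. The parameter $\eta\le1/4$ is fixed below.

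*The analysis.* Call a search *valid* if, when it starts, all the angles $\hat\alpha$ computed so far are within their $\rho_j$ of the truth. The successive observations of an experiment are independent, so by Lemma 8 all searches are valid except with probability $1/T$. Invalid searches thus contribute at most $1$ to the expected regret.

In a valid search each $q_i$ dominates $p_i$, so the root has value $c^*(q)\le c^*(p)$. Moreover, $P_{ij}$ contains the distribution $w=w_{ij}$ with angles $\max\{\alpha_{p_i}-2\rho_j,0\}$. By Lemma 9, or trivially if $2\rho_j>1/2$, we have $h^2(p_i,w)=O(\rho_j^2\ln T)$.

Follow $\psi(\text{value})$ along the path of a valid search. At a known experiment its expected increment is at most $0$, by concavity. At the first observation of $e_i$ it is at most $1$. At a node of $e_i$ in epoch $j$ it is $\sum_ap_i(a)d(a)$, with $d$ as in Lemma 2. The identity $p_i-w=(\sqrt{p_i}-\sqrt w)^2+2\sqrt w(\sqrt{p_i}-\sqrt w)$ and the bound $|d|\le1$ give

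$$\sum_ap_i(a)d(a)\le\sum_aw(a)\big(d(a)+d(a)^2\big)+2h^2(p_i,w).$$

By Lemma 2 and (1), the sum on the right is at most the decrease of $\mathrm{KL}(w\|q_i)$ caused by the tilt and projection. Over the valid searches of an epoch, these decreases total at most the initial divergence, which is at most $\ln k$. Epoch $j$ contains at most $2^j$ observations, and each experiment has $O(\ln T)$ epochs. Summing the increments, we obtain

$$\mathrm E\sum_{t\ \mathrm{valid}}\big[\psi(\text{cost of search }t)-\psi(\text{root value})\big]\le\Gamma,\qquad\Gamma=O\big(n\ln(nkT)\ln^2T\big).$$

By (2), the regret is at most $\Gamma/\eta+2\eta T+1$. Take $\eta=\sqrt{\Gamma/T}$. If this exceeds $1/4$, the theorem is trivial.

**Proof of Lemma 8.** Two Bernoulli distributions whose angles differ by $\rho$ have Hellinger affinity $\cos\rho$. Their divergence is therefore at least $-2\ln\cos\rho\ge\rho^2$. Apply the Chernoff bound in its relative entropy form to each tail.

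**Proof of Lemma 9.** Let $Y$ have density $\phi(y)=\sin2y$ on $[0,\pi/2]$. Map a number $y$ to the least $a<k$ with $y\le\alpha_r(a)$, or to $k$ if there is none. This sends $Y$ to $r$ and $Y+\sigma$ to $w$. Hence

$$h^2(r,w)\le\int\Big(\sqrt{\phi(y)}-\sqrt{\phi(y-\sigma)}\Big)^2dy .$$

Since $\phi$ is $2$-Lipschitz, the integrand is at most $\min\{2\sigma,\ 4\sigma^2/\phi(y)\}$. On $[\sigma,\pi/2-\sigma]$ we have $\phi(y)\ge\min\{y,\pi/2-y\}$, so this interval contributes at most $8\sigma^2\ln(1/\sigma)$. The rest of the support has length $3\sigma$ and contributes at most $6\sigma^2$. □

If the planner is only within a factor $\lambda$ of optimal, the same proof bounds the regret against $\lambda c^*(p)$.

## CONCLUSION

Any cost that a planner can guarantee throughout a convex set of probabilities can be achieved from far fewer trials than are needed to learn those probabilities. We have determined the number of trials up to a constant factor, and have shown that the difficulty of approaching the optimum is essentially a property of the optimal cost function.

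Two questions remain open. The structures in our lower bound have order-dependent costs and exponentially many auxiliary experiments, so succinct classes such as and-or trees may need fewer trials. We also do not know whether the bound of Theorem 3 can always be attained with polynomially many calls to a planner.

## References

[1] A. Agarwal, R. Ghuge and V. Nagarajan: Semi-bandit learning for monotone stochastic optimization. *Proc. FOCS* (2024).

[2] D. Alvarez-Melis, V. Garg and A. T. Kalai: Are GANs overkill for NLP? *Proc. NeurIPS* (2022).

[3] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant: On the statistical complexity of sample amplification. arXiv:2201.04315 (2022).

[4] C. Canonne, I. Diakonikolas, D. Kane and A. Stewart: Testing Bayesian networks. arXiv:1612.03156 (2016).

[5] O. Catoni: *PAC-Bayesian Supervised Classification.* Institute of Mathematical Statistics (2007).

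[6] I. Csiszár: I-divergence geometry of probability distributions and minimization problems. *Ann. Probab. 3* (1975), 146–158.

[7] M. R. Garey: Optimal task sequencing with precedence constraints. *Discr. Math. 4* (1973), 37–56.

[8] R. Greiner and P. Orponen: Probably approximately optimal satisficing strategies. *Artif. Intell. 82* (1996), 21–44.

[9] C. Guo, Z. Huang, Z. G. Tang and X. Zhang: Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *Proc. COLT* (2021).

[10] C. Guo, Z. Huang and X. Zhang: Settling the sample complexity of single-parameter revenue maximization. *Proc. STOC* (2019).

[11] T. Harada, Y. Kawase and H. Sumita: Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739 (2026).

[12] T. Hu and R. Ghuge: Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320 (2026).

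[13] M. Kearns and S. Singh: Near-optimal reinforcement learning in polynomial time. *Mach. Learn. 49* (2002), 209–232.

[14] A. Montanari: Estimating random variables from random sparse observations. *Eur. Trans. Telecomm. 19* (2008), 385–403.

[15] P. Orponen and R. Greiner: On the sample complexity of finding good search strategies. *Proc. COLT* (1990), 352–358.

[16] P. Raghavendra and N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA* (2012).

[17] A. Sandroni: The reproducible properties of correct forecasts. *Int. J. Game Theory 32* (2003), 151–159.

[18] H. A. Simon and J. B. Kadane: Optimal problem-solving search: All-or-none solutions. *Artif. Intell. 6* (1975), 235–247.

[19] L. Trevisan, M. Tulsiani and S. Vadhan: Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. CCC* (2009).

[20] A. B. Tsybakov: *Introduction to Nonparametric Estimation.* Springer (2009).

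[21] Z. Zhuo and V. Nagarajan: Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446 (2026).
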